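\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\be}{\mathbf e}
\newcommand{\Db}{\overline D}
\newcommand{\eqd}{\stackrel{d}{=}}
\numberwithin{equation}{section}

\title{Confined Brownian Bridges at a Single Time:\\
Interpolation as Extrapolation from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Brownian bridge of length $T$, observed at time $t$, has the law of a Brownian motion observed at time $s=t(T-t)/T$. We ask whether this reduction of interpolation to extrapolation persists when the bridge is conditioned to remain in $[0,a]$. We show that it does, provided that the motion starts at a random point and is conditioned to remain in the interval forever. For all endpoints, including those on the boundary, the law of the starting point is unique and has an explicit real-analytic density, and $s$ cannot be replaced by any larger time. The main step is a positivity theorem for products of heat flows on compact Lie groups. We then determine the bounded Lipschitz domains of $\RR^d$ in which the same representation holds for all endpoints and all $0<t<T$. They are exactly the alcoves of affine reflection groups.
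\end{abstract}

\section{Introduction}

Two conditional laws arise in the simulation of Brownian paths confined to an interval. Extrapolation asks for the position at a later time given one observation, and interpolation asks for the position between two observations. Herbei and Somnath \cite{HS}, building on \cite{Dev10}, give exact samplers for both, and treat interpolation as a separate problem whose density is a product of two killed heat kernels. Without the constraint there is only one problem. A bridge from $x$ to $z$ on $[0,T]$ has, at time $t$, the law of a Brownian motion started at $x+(z-x)t/T$ and run for time $s=t(T-t)/T$. Our goal is to find out what remains of this identity under confinement, and for which constraint sets.

Some nearby cases are understood. A bridge conditioned to stay positive is the modulus of a three-dimensional bridge whose endpoint has a random direction \cite{PY}, and a reflected bridge is a folded free bridge to a randomly chosen image of its endpoint (see \cite{HNNA}). In both cases the free identity applies after conditioning. With two killing barriers the images carry alternating signs and cannot be chosen at random. The bridge marginal is known to be a mixture of beta laws after a change of variables, through its link with Wright--Fisher diffusions \cite{JS}, but that is a different decomposition. The closest earlier result is Hall's multiplication theorem \cite{Hall}: on spheres, and on symmetric spaces of compact type, the product of two heat flows run for times $t$ and $u$ is a heat flow run for time $tu/(t+u)$. It is relevant because Brownian motion conditioned to stay in an interval forever, the taboo process \cite{Knight}, is the radial part of Brownian motion on the three-sphere (see \cite{BD,Def}). Hall's theorem rests on growth bounds for holomorphic extensions, which do not control the sign of the initial datum. A random starting point exists only if that datum is nonnegative.

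We prove this positivity by exhibiting the initial datum as an expectation. The construction carries over to compact groups the familiar splitting of two Gaussian noises into a weighted mean and a difference, which also underlies data fission \cite{LDWR} and positivity results for Wick products \cite{DLS}. The algebraic step, subtracting the Laplacian of a diagonal subgroup, is borrowed from the coset construction \cite{GKO}. For the interval we obtain the law of the starting point explicitly and show that the time $s$ is optimal. In higher dimensions we show that the representation characterizes alcoves among bounded Lipschitz domains. Alcoves have trigonometric eigenfunctions \cite{Berard}, and among polytopes they are characterized by analytic continuation of the first eigenfunction \cite{Rowlett}. Our converse does not assume flat faces or convexity. It goes through an exact triangle rule for products of eigenfunctions. On closed manifolds such a rule holds approximately \cite{Wyman}, and inverse problems for these products are studied in \cite{SS,GS}. Our argument uses an elementary form of Egorov's theorem, together with the idea of recovering a quotient map from an algebra of eigenfunctions, as in \cite{MR}.

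Section~\ref{sec:prel} fixes notation and states the positivity theorem. Section~\ref{sec:main} treats the interval and then general domains, and closes with remarks on computation. Section~\ref{sec:concl} concludes. The proofs, and the published results on which they rely, are in the Appendices.

\section{Preliminaries}\label{sec:prel}

Fix $a>0$, endpoints $x,z\in[0,a]$ and times $0<t<T$. We write
\[
u=T-t,\qquad s=\frac{tu}{T},\qquad\text{so that}\qquad \frac1s=\frac1t+\frac1u .
\]
The symbol $\eqd$ denotes equality in law and $\|\cdot\|_\infty$ the supremum norm. For $n\ge1$ put
\[
\psi_n(y)=\frac{\sin(n\pi y/a)}{\sin(\pi y/a)},\qquad
\lambda_n=\frac{\pi^2(n^2-1)}{a^2},\qquad
\varpi(dy)=\frac2a\sin^2\Big(\frac{\pi y}{a}\Big)dy .
\]
The $\psi_n$ are Chebyshev polynomials in $\cos(\pi y/a)$. They form an orthonormal basis of $L^2(\varpi)$, their span is dense in $C[0,a]$, and $\|\psi_n\|_\infty=\psi_n(0)=n$. They multiply according to
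\begin{equation}\label{eq:CG}
\psi_i\psi_j=\sum_{k\in I(i,j)}\psi_k,\qquad
I(i,j)=\{|i-j|+1,\ |i-j|+3,\ \dots,\ i+j-1\}.
\end{equation}

Let $Z^x$ be the taboo process started at $x$, that is, the limit of Brownian motion conditioned on survival in $[0,a]$ up to a horizon tending to infinity. Its law is
\begin{equation}\label{eq:q}
\PP(Z_t^x\in dy)=q_t(x,y)\,\varpi(dy),\qquad
q_t(x,y)=\sum_{n\ge1}e^{-\lambda_nt/2}\psi_n(x)\psi_n(y).
\end{equation}
The kernel $q_t$ is continuous and strictly positive on $[0,a]^2$. The operators $Q_tf(x)=\EE f(Z^x_t)$ are injective, since $Q_t\psi_n=e^{-\lambda_nt/2}\psi_n$. For a random point $V$, we write $Z^V$ for the taboo process with initial value $V$. The Jacobi theta identity gives the image form of \eqref{eq:q}: as an entire function of $y$,
\begin{equation}\label{eq:images}
\sin\Big(\frac{\pi y}{a}\Big)q_t(x,y)\ \propto\
\begin{cases}
\displaystyle\sum_{c\in x+2a\ZZ}\big(e^{-(y-c)^2/2t}-e^{-(y+c)^2/2t}\big),&0<x<a,\\[14pt]
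\displaystyle\sum_{c\in x+2a\ZZ}(y-c)\,e^{-(y-c)^2/2t},&x\in\{0,a\}.
\end{cases}
\end{equation}
Up to normalization, these are the extrapolation densities $g$ and $h$ of \cite{HS}.

Let $Y_t^{x\to z}$ be the position at time $t$ of the bridge from $x$ to $z$ on $[0,T]$, conditioned to remain in $[0,a]$. Boundary endpoints are understood as limits from the interior. By the Markov property (see \cite[Proposition~1]{HS}),
\begin{equation}\label{eq:bridge}
\PP(Y_t^{x\to z}\in dy)=\frac{q_t(x,y)\,q_u(z,y)}{q_T(x,z)}\,\varpi(dy).
\end{equation}

We end this section with the result that supplies positivity. Let $G$ be a compact connected Lie group with a bi-invariant metric. Let $X_1,\dots,X_\ell$ be an orthonormal basis of left-invariant vector fields, so that the Laplacian is $\Delta=\sum_pX_p^2$, and put $P_t=e^{t\Delta/2}$. Let $(\xi,\eta)$ be the value at time $1$ of the solution, started at the identity of $G\times G$, of the Stratonovich equations
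\begin{equation}\label{eq:sde}
d\xi_\tau=\frac{t}{\sqrt T}\sum_pX_p(\xi_\tau)\circ dW^p_\tau,\qquad
d\eta_\tau=-\frac{u}{\sqrt T}\sum_pX_p(\eta_\tau)\circ dW^p_\tau .
\end{equation}
The same $\ell$-dimensional Brownian motion $W$ drives both equations.

\begin{proposition}\label{prop:split}
For all $f_1,f_2\in C(G)$,
\[
(P_tf_1)(P_uf_2)=P_sb,\qquad\text{where}\qquad b(g)=\EE\big[f_1(g\xi)f_2(g\eta)\big].
\]
In particular, $b\ge0$ whenever $f_1,f_2\ge0$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:split}.\end{proof}

If $f_1$ and $f_2$ are left-invariant under a closed subgroup, then so is $b$. The proposition therefore also applies to spheres and to symmetric spaces of compact type, where it identifies the initial datum in Hall's theorem.

\section{Interpolation as Extrapolation under Survival: Representation and Rigidity}\label{sec:main}

\subsection{Survival in an interval}

Set $E_{ijk}=(t\lambda_i+u\lambda_j-s\lambda_k)/2$ and define
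\begin{equation}\label{eq:M}
M(x,z;w)=\sum_{i,j\ge1}\ \sum_{k\in I(i,j)}e^{-E_{ijk}}\,\psi_i(x)\psi_j(z)\psi_k(w).
\end{equation}
The exponent is an indefinite quadratic function of $(i,j,k)$, so convergence depends on the restriction on $k$.

\begin{lemma}\label{lem:E}
Let $\gamma=\pi^2\min\{t,u\}^2/(a^2T)$. Then $E_{ijk}\ge\gamma(i+j-2)$ for all $k\in I(i,j)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $x,z\in[0,a]$ and $0<t<T$. The function $M(x,z;\cdot)$ is real-analytic and nonnegative on $[0,a]$, and
\[
\PP(V\in dw)=\frac{M(x,z;w)}{q_T(x,z)}\,\varpi(dw)
\]
defines a probability law. With this starting point,
\begin{equation}\label{eq:rep}
Y_t^{x\to z}\ \eqd\ Z^V_{t(T-t)/T}.
\end{equation}
No other law of $V$ on $[0,a]$ satisfies \eqref{eq:rep}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main} for both results.\end{proof}

Thus confinement changes the starting point, which now has full support, but leaves the time unchanged. Replacing $V$ by $Z^V_{s-s'}$ gives a representation at any shorter time $s'$. The next result shows that no longer time is possible.

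\begin{theorem}\label{thm:sharp}
Let $x,z\in[0,a]$ and $0<t<T$. If $s'>t(T-t)/T$, there is no random point $V$ in $[0,a]$ such that $Y_t^{x\to z}\eqd Z^V_{s'}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

One cannot replace the taboo process in \eqref{eq:rep} by Brownian motion conditioned to survive only until it is observed. At a time $s'>0$, that motion has density proportional to $\sin(\pi y/a)q_{s'}(w,y)$, so every mixture over $w$ is bounded below by a positive multiple of $\sin(\pi y/a)$. The Lebesgue density in \eqref{eq:bridge} is $O(y^2)$ near $0$.

Theorem~\ref{thm:main} also has a statistical meaning. Integrating \eqref{eq:M} over $x$ and $z$ leaves only the term $i=j=k=1$, so $K(w;dx,dz)=M(x,z;w)\varpi(dx)\varpi(dz)$ is a Markov kernel. Equation~\eqref{eq:rep} says that
\begin{equation}\label{eq:kernel}
\int q_s(y,w)\,M(x,z;w)\,\varpi(dw)=q_t(y,x)\,q_u(y,z).
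\end{equation}
Hence, for an unknown $y$, the kernel $K$ converts one observation of $Z^y_s$ into two independent observations distributed as $Z^y_t$ and $Z^y_u$. In the sense of Blackwell, two observations with precisions $1/t$ and $1/u$ are no more informative than one with precision $1/t+1/u$.

\subsection{Survival in a general domain}

Now let $D\subset\RR^d$ be a bounded Lipschitz domain; domains are open and connected. Let $\phi_1,\phi_2,\dots$ be a real orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\Lambda_1<\Lambda_2\le\cdots$ and $\phi_1>0$. Put
\[
\psi_n=\phi_n/\phi_1,\qquad\lambda_n=\Lambda_n-\Lambda_1,\qquad
\varpi(dy)=\phi_1(y)^2dy,\qquad c_{ijk}=\int\psi_i\psi_j\psi_k\,d\varpi .
\]
With this notation, \eqref{eq:q} and \eqref{eq:bridge} give the laws of the taboo process and of the confined bridge in $D$. They extend continuously to endpoints in $\Db$; see Appendix~\ref{app:facts}.

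An \emph{alcove} is a bounded component of the complement of the mirrors of a discrete group generated by reflections in affine hyperplanes. In the plane, the alcoves are the rectangles and the triangles with angles $(60^\circ,60^\circ,60^\circ)$, $(45^\circ,45^\circ,90^\circ)$ or $(30^\circ,60^\circ,90^\circ)$.

\begin{theorem}\label{thm:alcove}
For a bounded Lipschitz domain $D\subset\RR^d$, the following are equivalent.
\begin{enumerate}
\item[(a)] $D$ is an alcove.
\item[(b)] For all $x,z\in\Db$ and all $0<t<T$, there is a random point $V$ in $\Db$ satisfying \eqref{eq:rep}.
\item[(c)] $c_{ijk}=0$ whenever $\sqrt{\lambda_k}>\sqrt{\lambda_i}+\sqrt{\lambda_j}$.
\end{enumerate}
If $D$ is not an alcove, there is a $\theta\in(0,1)$ such that, for every sufficiently large $T$, the representation fails at $t=\theta T$ for some $x,z\in D$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alcove}.\end{proof}

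For example, $\{0<y_1<\dots<y_d<a\}$ is an alcove, so \eqref{eq:rep} holds for $d$ bridges conditioned to stay in $[0,a]$ and not to collide. Property (b) fails in a disc and in a regular hexagon.

\subsection{Remarks on computation}

On the interval, $V$ can be drawn exactly by the series method \cite{Dev81}. Evaluating \eqref{eq:CG} at $0$ gives $\sum_{k\in I(i,j)}k=ij$. By Lemma~\ref{lem:E}, the terms of \eqref{eq:M} with $i+j=n$ therefore have total modulus at most
\begin{equation}\label{eq:tail}
e^{-\gamma(n-2)}\sum_{i+j=n}(ij)^2\le\frac{n^5}{16}\,e^{-\gamma(n-2)} .
\end{equation}
Let $M_N$ be the part of \eqref{eq:M} with $i+j\le N$, and let $\delta_N$ be the sum of the right side of \eqref{eq:tail} over $n>N$, which has a closed form. Then $M_N-\delta_N$ increases to $M$ and $M_N+\delta_N$ decreases to $M$. Since $M_2=1$, proposals from $\varpi$ can be tested against the constant envelope $1+\delta_2$, with acceptance probability $q_T(x,z)/(1+\delta_2)$.

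Given $V$, one obtains $Z_s^V$ by repeatedly drawing a point $y$ from the extrapolation sampler of \cite{Dev10,HS}, started at $V$ and run for time $s$, and accepting it with probability $\sin(\pi y/a)$. The bounds above deteriorate as $\gamma\to0$, and we do not claim that this procedure is faster than the interpolation algorithms of \cite{HS}.

\section{Conclusion}\label{sec:concl}

At a single time, a Brownian bridge confined to an interval is a taboo process from a random start, run for the same time $t(T-t)/T$ as in the unconstrained case. The starting law is explicit and the time is optimal. Among bounded Lipschitz domains, this holds for all endpoints and times exactly in alcoves, where the taboo process is the radial part of Brownian motion on a compact group. The results concern one-time marginals. By the Markov property they apply to each step of a skeleton, with a new starting point at every step.

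\appendix

\section{Known facts about the taboo process}\label{app:facts}

Let $\cA$ be the space of finite real linear combinations of the $\psi_n$.

\medskip\noindent\textbf{Fact 1.}
\emph{In a bounded Lipschitz domain, each $\psi_n$ extends continuously to $\Db$, the series \eqref{eq:q} converges uniformly to a positive function on $\Db\times\Db$, and $\cA$ is dense in $C(\Db)$.}

\smallskip
Indeed, \cite[Theorem~1.1]{LS} gives $\|\psi_n\|_\infty\le C(1+\Lambda_n)^C$ and a positive lower bound for each $q_t$. Together with the Harnack chain estimate $\phi_1\ge C^{-1}\operatorname{dist}(\cdot,\partial D)^C$, it also gives
\[
q_t(x,y)\le Ct^{-C}e^{-|x-y|^2/(Ct)},\qquad 0<t\le1.
\]
By the boundary Harnack principle \cite{JK}, the ratio of two positive harmonic functions that vanish on an open part of a Lipschitz boundary extends continuously to that part. The functions $\phi_n(y)e^{\sqrt{\Lambda_n}v}$ are harmonic on $D\times(-1,1)$, and become positive after adding a large multiple of the first one. This gives the continuity of $\psi_n$. Finally, for $f\in C(\Db)$, each $Q_tf$ is a uniform limit of elements of $\cA$, and the displayed bound and $Q_t1=1$ show that $Q_tf\to f$ uniformly as $t\to0$.

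\medskip\noindent\textbf{Fact 2.}
\emph{If $D$ is an alcove, there are a compact connected Lie group $G$ with a bi-invariant metric and a continuous surjection $r:G\to\Db$, whose fibres are the conjugacy classes, such that $P_t(f\circ r)=(Q_tf)\circ r$ for all $f\in C(\Db)$ and $t>0$.}

\smallskip
For the alcove of a simple, simply connected compact group this follows from Weyl's formulas; see \cite[Section~5.1]{Def}. Every alcove is congruent to a product of dilates of these \cite[Chapters~V and~VI]{Bourbaki}. For $D=(0,a)$, $G$ is the group of unit quaternions with the metric of a sphere of radius $a/\pi$, and $r$ is the distance from the identity.

\section{Proof of Proposition~\ref{prop:split}}\label{app:split}

Both sides are bilinear in $(f_1,f_2)$ and bounded by $\|f_1\|_\infty\|f_2\|_\infty$. By the Peter--Weyl theorem, we may assume that $f_1$ and $f_2$ are eigenfunctions of $\Delta$.

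On $G\times G$, let $X_p',\Delta'$ act on the first variable and $X_p'',\Delta''$ on the second. Define
\[
\mathcal D=\sum_p(X_p'+X_p'')^2,\qquad
\mathcal L=\frac1T\sum_p(tX_p'-uX_p'')^2 .
\]
Expanding the squares, and using $s+t^2/T=t$, $s+u^2/T=u$ and $s=tu/T$, gives
\begin{equation}\label{eq:coset}
t\Delta'+u\Delta''=s\mathcal D+\mathcal L .
\end{equation}
Since the metric is bi-invariant, $\Delta'$ and $\Delta''$ commute with every $X_p'$ and $X_p''$, and hence with $\mathcal D$. By \eqref{eq:coset}, $\mathcal L$ commutes with $\mathcal D$ as well.

The function $F=f_1\otimes f_2$ lies in a joint eigenspace of $\Delta'$ and $\Delta''$. This space is finite-dimensional and invariant under all the operators above. Exponentiating \eqref{eq:coset} on it yields
\begin{equation}\label{eq:exp}
(P_tf_1)\otimes(P_uf_2)=e^{s\mathcal D/2}e^{\mathcal L/2}F .
\end{equation}
The diffusion \eqref{eq:sde} is left-invariant with generator $\mathcal L/2$, so
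\[
e^{\mathcal L/2}F(g,g')=\EE[f_1(g\xi)f_2(g'\eta)].
\]
Let $R$ denote restriction to the diagonal $g=g'$. The chain rule gives $R\mathcal D=\Delta R$, and hence $Re^{s\mathcal D/2}=P_sR$ on the eigenspace. Applying $R$ to \eqref{eq:exp} completes the proof. \qed

\medskip
We use the proposition in the following form.

\begin{lemma}\label{lem:pos}
Let $D$ be an alcove, $x,z\in\Db$ and $\varepsilon>0$. There is a nonnegative $b_\varepsilon\in C(\Db)$ such that $Q_sb_\varepsilon=q_{t+\varepsilon}(x,\cdot)\,q_{u+\varepsilon}(z,\cdot)$.
\end{lemma}
\begin{proof}
Take $G$ and $r$ from Fact~2, and apply Proposition~\ref{prop:split} to $f_1=q_\varepsilon(x,\cdot)\circ r$ and $f_2=q_\varepsilon(z,\cdot)\circ r$. We obtain a continuous $b\ge0$ with
\[
P_sb=\big(q_{t+\varepsilon}(x,\cdot)\,q_{u+\varepsilon}(z,\cdot)\big)\circ r .
\]
The right side is invariant under conjugation. Since $P_s$ is injective and commutes with conjugation, $b$ is invariant too. Thus $b=b_\varepsilon\circ r$ for a continuous $b_\varepsilon\ge0$, and Fact~2 gives the claim.
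\end{proof}

\section{Proofs of Lemma~\ref{lem:E} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:E}]
Put $m=i-1$ and $n=j-1$. Since $k\le m+n+1$,
\begin{align*}
\frac{2a^2}{\pi^2}E_{ijk}
&\ge t(m^2+2m)+u(n^2+2n)-s\big((m+n)^2+2(m+n)\big)\\
&=\frac{(tm-un)^2+2t^2m+2u^2n}{T}
\ \ge\ \frac{2\min\{t,u\}^2}{T}(m+n).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:tail}, the series \eqref{eq:M} converges absolutely and uniformly on $[0,a]^3$. For complex $w$ we have $|\psi_k(w)|\le ke^{(k-1)\pi|\operatorname{Im}w|/a}$, and $k-1\le i+j-2$. The series therefore converges locally uniformly in the strip $\pi|\operatorname{Im}w|/a<\gamma$, which proves analyticity.

For $\varepsilon\ge0$, let $M^\varepsilon(w)$ be the series \eqref{eq:M} with the additional factor $e^{-\varepsilon(\lambda_i+\lambda_j)/2}$ in each term. Applying $Q_s$ termwise cancels the factor $e^{s\lambda_k/2}$. Summing over $k$ by \eqref{eq:CG}, we find
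\begin{align*}
Q_sM^\varepsilon(y)
&=\sum_{i,j}e^{-(t+\varepsilon)\lambda_i/2-(u+\varepsilon)\lambda_j/2}\,\psi_i(x)\psi_j(z)\psi_i(y)\psi_j(y)\\
&=q_{t+\varepsilon}(x,y)\,q_{u+\varepsilon}(z,y).
\end{align*}
For $\varepsilon>0$, Lemma~\ref{lem:pos} and the injectivity of $Q_s$ give $M^\varepsilon=b_\varepsilon\ge0$. Letting $\varepsilon\to0$ gives $M\ge0$.

For $\varepsilon=0$ the last display is \eqref{eq:kernel}. Integrating it against $\varpi(dy)$ shows that $M(x,z;\cdot)$ has integral $q_T(x,z)$, and comparison with \eqref{eq:bridge} then gives \eqref{eq:rep}.

Finally, \eqref{eq:rep} forces $\EE\psi_k(V)=e^{s\lambda_k/2}\,\EE\psi_k(Y_t^{x\to z})$ for every $k$. These numbers determine the law of $V$, because $\cA$ is dense in $C[0,a]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

By scaling, take $a=\pi$. We compare two estimates for the entire function $F(y)=q_t(x,y)q_u(z,y)$ at $y=\ii v$, as $v\to+\infty$.

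Suppose that $Y_t^{x\to z}\eqd Z^V_{s'}$, and choose $s<s''<s'$. Then $F(y)=q_T(x,z)\,\EE q_{s'}(V,y)$ on $[0,\pi]$, and hence for all complex $y$. Since $|\psi_n(\ii v)|\le ne^{nv}$ and $nv\le s''n^2/2+v^2/(2s'')$,
\begin{equation}\label{eq:upper}
|F(\ii v)|\le q_T(x,z)\sum_{n\ge1}n^2e^{nv-s'(n^2-1)/2}\le Ce^{v^2/(2s'')}.
\end{equation}

On the other hand, $e^{-(\ii v-c)^2/2t}=e^{v^2/2t}e^{-c^2/2t}e^{\ii cv/t}$. Substituting this in \eqref{eq:images} gives
\[
\sinh(v)\,q_t(x,\ii v)=v^{m_1}e^{v^2/2t}\big(A_1(v)+o(1)\big),
\]
where $m_1=0$ for interior $x$ and $m_1=1$ otherwise. Here $A_1$ is a sum of the exponentials $e^{\ii cv/t}$ over the distinct points $c\in\pm x+2\pi\ZZ$, with nonzero coefficients of Gaussian decay. Thus $A_1$ is real-analytic, almost periodic and not identically zero. The same holds for $q_u(z,\cdot)$, with some $m_2$ and $A_2$. Multiplying,
\[
\sinh^2(v)\,F(\ii v)=v^{m_1+m_2}e^{v^2/2s}\big(A_1(v)A_2(v)+o(1)\big).
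\]
The product $A_1A_2$ is almost periodic and, by analyticity, not identically zero. It therefore does not tend to zero, and $\limsup_{v\to\infty}v^{-2}\log|F(\ii v)|\ge1/(2s)$. This contradicts \eqref{eq:upper}. \qed

\section{Proof of Theorem~\ref{thm:alcove}}\label{app:alcove}

\subsection*{(a) implies (b)}

The positive measures $b_\varepsilon\varpi$ from Lemma~\ref{lem:pos} have total mass $q_{T+2\varepsilon}(x,z)$, which tends to $q_T(x,z)>0$ as $\varepsilon\to0$. Since $\Db$ is compact, they have a subsequential weak limit $\mu$ of mass $q_T(x,z)$. By continuity of the kernels,
\[
\int q_s(w,y)\,\mu(dw)=q_t(x,y)\,q_u(z,y).
\]
Let $V$ have law $\mu/q_T(x,z)$.

\subsection*{(b) implies (c)}

Fix $t$ and $T$, and suppose that \eqref{eq:rep} holds for all $x,z\in D$. Since $|\EE\psi_k(Z^V_s)|\le e^{-s\lambda_k/2}\|\psi_k\|_\infty$, we have
\[
\Big|\int q_t(x,y)q_u(z,y)\psi_k(y)\,\varpi(dy)\Big|
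\le e^{-s\lambda_k/2}\|\psi_k\|_\infty\,q_T(x,z).
\]
Integrating the expression inside the modulus against $\psi_i(x)\psi_j(z)\varpi(dx)\varpi(dz)$ gives $e^{-(t\lambda_i+u\lambda_j)/2}c_{ijk}$. As $q_T$ has integral $1$ against $\varpi\otimes\varpi$, it follows that
\begin{equation}\label{eq:cbound}
|c_{ijk}|\le\|\psi_i\|_\infty\|\psi_j\|_\infty\|\psi_k\|_\infty\,e^{E_{ijk}} .
\end{equation}
For $t=\theta T$,
\[
E_{ijk}=\frac{T\theta(1-\theta)}2\Big(\frac{\lambda_i}{1-\theta}+\frac{\lambda_j}{\theta}-\lambda_k\Big),
\qquad
\inf_{0<\theta<1}\Big(\frac{\lambda_i}{1-\theta}+\frac{\lambda_j}{\theta}\Big)=\big(\sqrt{\lambda_i}+\sqrt{\lambda_j}\big)^2 .
\]
If (c) fails for the triple $(i,j,k)$, we can choose $\theta$ so that $E_{ijk}\to-\infty$ as $T\to\infty$. Then \eqref{eq:cbound} fails for all large $T$. This proves the implication. Together with the next one, it also proves the last assertion of the theorem.

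\subsection*{(c) implies (a)}

Assume (c). Each product $\psi_i\psi_j$ has a finite expansion, so $\cA$ is an algebra. The operator $L=\Delta+2\nabla\log\phi_1\cdot\nabla$ satisfies $L\psi_n=-\lambda_n\psi_n$ in $D$, and so preserves $\cA$. Consequently,
\begin{equation}\label{eq:grad}
\nabla f_1\cdot\nabla f_2=\tfrac12\big[L(f_1f_2)-f_1Lf_2-f_2Lf_1\big]\in\cA
\qquad\text{for }f_1,f_2\in\cA .
\end{equation}
We first extend the elements of $\cA$ to $\RR^d$. We then show that the extensions arise from a map that folds $\RR^d$ onto $\Db$ by reflections.

\begin{lemma}\label{lem:ext}
Under (c), every $f\in\cA$ extends to an entire function $\tilde f$ on $\mathbb C^d$, which is real on $\RR^d$ and satisfies $|\tilde f|\le\|f\|_\infty$ there.
\end{lemma}

\begin{proof}
We work in $L^2(D,dy)$. Let $H=-\Delta-\Lambda_1$ with Dirichlet conditions, so that $H\phi_n=\lambda_n\phi_n$. Let $\kappa$ be an upper bound for $\sqrt{\lambda_i}$ over the $\psi_i$ that occur in $f$. Since $\langle\psi_i\phi_j,\phi_k\rangle=c_{ijk}$ is symmetric in its indices, (c) gives
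\begin{equation}\label{eq:band}
\langle f\phi_j,\phi_k\rangle=0\qquad\text{if}\quad\big|\sqrt{\lambda_j}-\sqrt{\lambda_k}\big|>\kappa .
\end{equation}

Fix a unit vector $\be$ and a real $\chi\in C_c^\infty(D)$ with $\int\chi^2=1$. Put $v_N(y)=\chi(y)e^{\ii N\be\cdot y}$, and let $w_N$ be the projection of $v_N$ onto the span of the $\phi_j$ with $\lambda_j\le4N^2$. Direct differentiation gives $\|H^mv_N\|_2=O(N^{2m})$ and $\|(H-N^2)^mv_N\|_2=O(N^m)$. For $\lambda>4N^2$ and $m\ge n$ we have
\[
\lambda^n\le(4/3)^m(4N^2)^{n-m}(\lambda-N^2)^m .
\]
Therefore
\begin{equation}\label{eq:cut}
\|H^n(v_N-w_N)\|_2=O(N^{2n-m})\qquad\text{for every }m\ge n .
\end{equation}

Consider
\[
\Phi_N(\tau)=\big\langle f\,e^{-\ii\tau H/2N}w_N,\ e^{-\ii\tau H/2N}w_N\big\rangle,\qquad\tau\in\RR .
\]
This is a finite trigonometric sum, bounded by $\|f\|_\infty$. By \eqref{eq:band}, its frequencies $(\lambda_k-\lambda_j)/2N$ have modulus at most $2\kappa$. Bernstein's inequality gives
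\begin{equation}\label{eq:bern}
|\Phi_N^{(n)}(0)|\le(2\kappa)^n\|f\|_\infty .
\end{equation}
On the other hand,
\[
\Phi_N^{(n)}(0)=\Big(\frac{\ii}{2N}\Big)^n\sum_{p=0}^n(-1)^p\binom np\big\langle fH^pw_N,\,H^{n-p}w_N\big\rangle .
\]
By \eqref{eq:cut}, replacing $w_N$ by $v_N$ changes this by $o(1)$. Since $v_N\in C_c^\infty(D)$, the sum then equals $\langle C_nv_N,v_N\rangle$, where $C_n$ is the $n$-fold commutator $[-\Delta,[\cdots[-\Delta,f]\cdots]]$. This is a differential operator of order at most $n$, with smooth coefficients in $D$. By induction, its part of order $n$ is
\[
(-2)^n\sum_{p_1,\dots,p_n}(\partial_{p_1}\cdots\partial_{p_n}f)\,\partial_{p_1}\cdots\partial_{p_n}.
\]
Hence $\Phi_N^{(n)}(0)\to\int\chi^2(\be\cdot\nabla)^nf\,dy$ as $N\to\infty$.

By \eqref{eq:bern}, we may pass to the limit termwise in the Taylor series of $\Phi_N$ at $0$, first as $N\to\infty$ and then as $\chi^2$ concentrates at a fixed $y_0\in D$. For every unit vector $\be$ and every real $\tau$, we obtain
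\[
|(\be\cdot\nabla)^nf(y_0)|\le(2\kappa)^n\|f\|_\infty,
\qquad
\Big|\sum_{n\ge0}\frac{\tau^n}{n!}(\be\cdot\nabla)^nf(y_0)\Big|\le\|f\|_\infty .
\]
By polarization, the first inequality bounds every partial derivative of order $n$ at $y_0$ by $(2e\kappa)^n\|f\|_\infty$. The Taylor series of $f$ at $y_0$ thus defines an entire function $\tilde f$, and the second inequality bounds it on $\RR^d$. Since $f$ is real-analytic and $D$ is connected, $\tilde f=f$ on $D$.
\end{proof}

\noindent\emph{The folding map.}
By uniqueness of analytic continuation, $f\mapsto\tilde f$ is a homomorphism of unital algebras, and the extension of $\nabla f_1\cdot\nabla f_2$ is $\nabla\tilde f_1\cdot\nabla\tilde f_2$. Fix $y\in\RR^d$. By Lemma~\ref{lem:ext} and Fact~1, $f\mapsto\tilde f(y)$ extends to a nonzero multiplicative linear functional on $C(\Db)$. It is therefore evaluation at a point $\rho(y)\in\Db$:
\[
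\tilde f=f\circ\rho\qquad\text{for all }f\in\cA .
\]
The map $\rho$ is continuous, because the coordinate functions are uniform limits of elements of $\cA$. It is the identity on $\Db$. Let $\Gamma$ be the group of isometries $\sigma$ of $\RR^d$ with $\rho\circ\sigma=\rho$.

\medskip\noindent\emph{The map $\rho$ is piecewise an isometry.}
At each $p\in D$, the gradients of the elements of $\cA$ span $\RR^d$. To see this, suppose that $\be\cdot\nabla\psi_n(p)=0$ for all $n$, and let $\zeta\in C_c^\infty(D)$. The eigenfunction expansion of $\zeta\phi_1$ converges in the graph norm of every power of $H$, and hence in $C^1$ near $p$ by interior elliptic regularity. Thus $\be\cdot\nabla\zeta(p)=0$ for every such $\zeta$, and $\be=0$.

Now let $\rho(y)\in D$. Choose $F=(f_1,\dots,f_d)\in\cA^d$ whose Jacobian matrix $J_F$ is invertible at $\rho(y)$. Near $y$, the map $\rho=F^{-1}\circ\tilde F$ is smooth. By \eqref{eq:grad} and the chain rule, respectively,
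\[
J_{\tilde F}J_{\tilde F}^{\top}=(J_FJ_F^{\top})\circ\rho,
\qquad
J_{\tilde F}=(J_F\circ\rho)\,J_\rho .
\]
Hence $J_\rho$ is orthogonal near $y$, and $\rho$ coincides there with an isometry $\sigma$. For $f\in\cA$, the identity $\tilde f=\tilde f\circ\sigma$ holds near $y$, and so everywhere. Since $\cA$ separates the points of $\Db$, we have $\sigma\in\Gamma$. This shows that
\[
\rho^{-1}(D)=\bigcup_{\sigma\in\Gamma}\sigma D .
\]

\noindent\emph{The images of $D$ tile $\RR^d$.}
If $\sigma\in\Gamma$ and both $p$ and $\sigma p$ lie in $\Db$, then
\begin{equation}\label{eq:fix}
\sigma p=\rho(\sigma p)=\rho(p)=p .
\end{equation}
An isometry that fixes a nonempty open set pointwise is the identity, so the sets $\sigma D$ are pairwise disjoint. They are bounded and have the same volume, so only finitely many meet any bounded set. In particular, $\Gamma$ is discrete.

For $F$ as above, $\det J_{\tilde F}$ is analytic and not identically zero, so it is nonzero on a dense set. Near a point $y$ of this set, $F\circ\rho$ is injective, and therefore so is $\rho$. By invariance of domain, $\rho(y)$ lies in the interior of $\Db$, which equals $D$ because $D$ is Lipschitz. Thus $\rho^{-1}(D)$ is dense, and the locally finite family of closed sets $\sigma\Db$ covers $\RR^d$.

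\medskip\noindent\emph{The tile is an alcove.}
Let $\Sigma$ be the union of the fixed-point sets of the elements of $\Gamma$ other than the identity. This is a locally finite union of proper affine subspaces. It misses $D$, because the sets $\sigma D$ are disjoint. Every $p\in\partial D$ is a limit of points outside $\Db$, so it belongs to $\sigma\Db$ for some $\sigma$ other than the identity. By \eqref{eq:fix}, $p\in\Sigma$. Thus $\partial D\subset\Sigma$.

The fixed-point sets of codimension one are the mirrors of the reflections in $\Gamma$. Let $C$ be the component of their complement that contains $D$; it is open and convex. The set $C\setminus\Sigma$ is connected, since it is obtained from $C$ by removing a locally finite family of affine subspaces of codimension at least two. It contains $D$ and misses $\partial D$, so it equals $D$. Hence $\Db=\overline C$, and taking interiors gives $D=C$. Therefore $D$ is an alcove of the group generated by the reflections in $\Gamma$. \qed

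\end{document}
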